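# Hiders Without Complementarity: Stable Bounded-Degree Networks for All but a Few Players

Claude

*Autonomous unpublished manuscript*

**Abstract.** Picture a large covert organisation whose members want well-connected contacts, can keep only a few, and disagree about whom to trust. Does it have a stable network? The hiders' game of Polevoy and Michalak approaches such questions through strategic complementarity, which degree bounds and convex costs destroy. We study all the games without transfers where degrees are at most $\Delta$ and a player's utility depends only on the public labels and the degrees of her neighbours.

We identify a condition on a single player's preference, called coherence. If all preferences are coherent, with $T$ types of players and $L$ labels, then a pairwise stable network exists after removing at most $2\Delta\min\{T,L^2\Delta^2\}$ players, however large the population. It can be found in polynomial time. Every additive gain minus an arbitrary cost of one's own degree is coherent, whatever the sign of the externalities. Conversely, any incoherent preference, combined with additive ones, can force the removal of a constant fraction of the population for fixed $\Delta$. A stronger version of coherence gives the same dichotomy for pairwise Nash stability.

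The bound is tight up to a constant factor, and deciding whether any removal is needed is NP-complete. When the gains are additive and nondecreasing in the neighbours' degrees, the network can also be made immune to deviations that strictly benefit two players. This extends to players who count distinct second neighbours, with a bound larger by a factor of $2\Delta$.

## 1. Introduction

People who operate in secret must ration their contacts. A courier may manage two contacts safely, while a third one exposes her. A leader may meet only intermediaries who reach enough people to justify the risk. Such wishes interfere with one another: a new link makes the courier attractive to the leader, but it may also make her drop an old link, and with it the source of her attraction.

Polevoy and Michalak [1] introduced the *hiders' game* to learn which networks such agents form. There, player $i$ obtains

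$$\sum_{j\in N(i)}\deg(j)-\alpha_i\deg(i).\tag{1}$$

Their analysis relies on links being strategic complements, and its most efficient stable network is a single clique. They propose several changes towards realism, including a bound on the number of connections, diminishing gains, a hierarchy of players, and counting distinct second neighbours. Degree bounds, diminishing gains and distinct counting all break complementarity, so even the existence of a stable network becomes unclear.

This difficulty is general. For unweighted networks with externalities, the standard existence theorems need a potential-like function [4, 6] or complementarity [7]. Both fail in very simple games of heterogeneous players who care about degrees, since such games may have no pairwise stable network.

In this paper, we measure that failure by the number of players whose removal lets the others form an exactly stable network. We assume that degrees are at most $\Delta$ and that utilities depend only on the labels and degrees of one's neighbours. We then determine exactly which preferences guarantee that this number is bounded independently of the population size. We call them *coherent*. They include every utility of the form

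$$\sum_{j\in N(i)}f_i(\ell_j,\deg(j))-c_i(\deg(i)),\tag{2}$$

where $\ell_j$ is the label of $j$, and the functions $f_i,c_i$ are arbitrary and may differ between all the players.

The proof arranges the players in bipartite cells and lets them compete for seats. The key step is to make each player rank the seats by the *degree* they give her, rather than by utility. A new link raises the degrees of both its ends, so this ranking detects every blocking link. It also makes a discounted version of deferred acceptance a contraction, which yields a polynomial algorithm.

Table 1 lists the results. Section 3 treats general preferences and Section 4 returns to hiders. All nodes are strategic, except in Section 4.3, and we do not model the action of introducing two neighbours from [1]. Some proofs appear in Appendix A, and Appendix B explains why the standard arguments do not apply.

| Sec. | Contribution | Results |
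|---|---|---|
| 3.2 | Coherence gives stability after boundedly many removals | Thm. 1, Corol. 1 |
| 3.3 | No other preference gives this guarantee | Thm. 2 |
| 3.4 | The bound is tight; avoiding removals is NP-complete | Thm. 3, Prop. 2 |
| 4.1 | With positive spillovers, stability against pairs but not triples | Thm. 4, Prop. 3, 4 |
| 4.2–4.3 | Distinct second neighbours; a passive host network | Corol. 2, 3 |
| 4.4 | A concave function of the total gain can destroy stability | Prop. 5 |

*Table 1: The main results.*

## 2. Our Model

**2.1 The game definition:** There are $n$ players. Player $i$ carries a public **label** $\ell_i$, such as her rank or affiliation, out of $L$ possible labels. A **network** is a simple graph on the players with maximum degree at most $\Delta$. We write $N(i)$ for the neighbourhood of $i$. Creating a link takes the consent of both ends, while either end can delete it.

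The **class** of player $j$ in a network is the pair $(\ell_j,\deg(j))$. The **bundle** of $i$ is the multiset of the classes of her neighbours. We write $k\cdot p$ for the bundle of $k$ copies of class $p$, and $+$ for the union of multisets. A **preference** $U_i$ is any real function on bundles, and the utility of $i$ is the value of $U_i$ at her bundle. Players with the same label and preference have the same **type**. There are $T$ types, and we set

$$\sigma=\min\{T,\;L^2\Delta^2\}.$$

Thus $\sigma$ stays bounded for fixed $L$ and $\Delta$, even if no two players share a preference.

A preference is **separable** if it has the form (2), with $c_i(0)=0$. We call $f_i(p)$ the **value** of class $p$, and $c_i'(k)=c_i(k)-c_i(k-1)$ the **marginal cost**. The cost is **convex** if $c_i'$ is nondecreasing. The preference has **positive spillovers** if $f_i(\ell,y)$ is nondecreasing in $y$. Utility (1) has all these properties, with $L=1$.

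**2.2 Solution concepts:** We use the notions of [2, 3]. Every deviation must respect the bound $\Delta$.

**Definition 1.** A missing link **blocks** a network if adding it benefits both ends weakly and one of them strictly. A network is **pairwise stable** if no link blocks it and no player strictly gains by deleting one of her links. It is **pairwise Nash stable (PANS)** if, in addition, no player strictly gains by deleting any set of her links. A PANS is **bilaterally stable** if no two players can both strictly gain by deleting some of their links and possibly linking to each other.

The last notion follows [12]. It is the variant of 2-strong stability from [1] in which every deviator must strictly gain.

To **remove** players means to consider the game among the others. Removed players take no part in the network or in deviations.

**Example 1 (Informants, couriers and chiefs).** Let $\Delta=2$, and let there be $r$ players with each of these three labels. Everyone has the marginal costs $c'(1)=0$ and $c'(2)=2$. An informant values a courier at $1$. A courier values an informant at $1$ and a chief at $3$. A chief values a courier of degree at least $2$ at $1$. All the other values are $-1$.

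In a pairwise stable network, informants and chiefs have degree at most $1$. A courier of degree $2$ is linked to two chiefs, and a courier of degree $1$ to an informant. If $r$ is odd, some chief is therefore isolated. She would block with any courier of degree $1$, so no such courier exists. Then all the informants and some courier are isolated, which gives a blocking link.

Hence no pairwise stable network exists for any odd $r$. However, after removing one chief, we can give two chiefs to each of $(r-1)/2$ couriers and one informant to each other courier. This network is a PANS.

## 3. Coherence and the Existence of Stable Networks

**3.1 Coherent preferences:** Imagine a player whose contacts all belong to one class and who accepts one more contact. Replace her old contacts by copies of the new one, and repeat. Our condition says that this never leads her to a bundle she would prune.

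**Definition 2.** A **ladder** for preference $U$ is a sequence of classes $p_1,\dots,p_k$, with $1\le k\le\Delta$, such that

$$U\big((x-1)\cdot p_{x-1}+p_x\big)\ge U\big((x-1)\cdot p_{x-1}\big)\qquad\text{for }x=1,\dots,k,$$

where $0\cdot p_0$ is the empty bundle. The preference is **coherent** if every ladder satisfies $U(k\cdot p_k)\ge U((k-1)\cdot p_k)$. It is **Nash coherent** if every ladder satisfies $U(k\cdot p_k)\ge U(j\cdot p_k)$ for all $0\le j<k$.

The pairs $(k,p_k)$ at which ladders end can be listed by induction on $k$, using $O(L^2\Delta^3)$ utility comparisons. Both conditions are thus easy to check.

**Proposition 1.**

1. *Every separable preference is coherent. With a convex cost, it is Nash coherent.*
2. *A separable preference stays coherent after subtracting any inclusion-monotone function of the set of classes in the bundle, such as the risk posed by the most exposed contact.*
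3. *The co-author utility [2] with arbitrary weights $w_i(\ell)\ge0$, namely*
$$\sum_{j\in N(i)}w_i(\ell_j)\Big(\frac1{\deg(i)}+\frac1{\deg(j)}+\frac1{\deg(i)\deg(j)}\Big),$$
*is Nash coherent.*

*Proof.* For $k=1$, both conditions repeat the definition of a ladder. For $k\ge2$, in parts 1 and 2 the last step of the ladder implies $f(p_k)-c'(k)\ge0$. This difference equals $U(k\cdot p_k)-U((k-1)\cdot p_k)$. Convexity gives $f(p_k)\ge c'(j)$ for all $j\le k$, completing part 1. In part 3, $U(k\cdot(\ell,y))=w_i(\ell)(1+(k+1)/y)$ for $k\ge1$, which is nonnegative and nondecreasing in $k$. ∎

**3.2 Existence:** We now state the main theorem. Running times assume that the types are given and that utilities can be compared.

**Theorem 1.** *If all the preferences are coherent, then after removing at most $2\Delta\sigma$ players, the others have a pairwise stable network. If all are Nash coherent, this network is a PANS. Its components are complete bipartite graphs and isolated nodes, and it can be found in time polynomial in $n$, $L$ and $\Delta$.*

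The building blocks are the following graphs. Let $\lambda$ be $1$ or a prime in $[\Delta,2\Delta]$, and let $1\le x,y\le\Delta$. The **cell** $H_\lambda(x,y)$ has left nodes $(s,t)\in\{1,\dots,y\}\times\mathbb Z_\lambda$ and right nodes $(a,b)\in\{1,\dots,x\}\times\mathbb Z_\lambda$, adjacent when $t\equiv as+b\pmod\lambda$. It has $\lambda y$ left nodes of degree $x$, $\lambda x$ right nodes of degree $y$, and $\lambda xy$ links. For $\lambda=1$ it is complete bipartite. We need the prime case only in Section 4.2.

A **menu** is a set of pairs $(x,p)$, where $1\le x\le\Delta$ and $p$ is a class. Each entry has a real **score**, and we require that *entries with larger $x$ have strictly larger scores*. An entry $(x,(\ell_j,y))$ of player $i$ **matches** the entry $(y,(\ell_i,x))$ of player $j$.

**Lemma 1.** *Give every type a menu. In polynomial time, we can remove at most $2\lambda\Delta\sigma$ players and arrange the others in disjoint cells $H_\lambda(\cdot,\cdot)$ and isolated nodes, so that the following holds.*

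*(a) Every non-isolated player has a bundle $x\cdot p$ with $(x,p)$ on her menu. Define her score as the score of this entry, and the score of an isolated player as $-\infty$.*

*(b) Whenever two remaining players have matching entries, one of them has a score at least that of her entry.*

The proof first finds an almost balanced fractional seating, and then rounds it to whole cells.

*Proof.* Let $n_\tau$ be the number of players of type $\tau$, and $\ell_\tau$ their label. A **contract** is a tuple $(\tau,x,\tau',y)$ such that $(x,(\ell_{\tau'},y))$ is on the menu of $\tau$ and $(y,(\ell_\tau,x))$ is on the menu of $\tau'$. It has a left **end**, of type $\tau$ and degree $x$, and a right end, of type $\tau'$ and degree $y$. These are distinct objects even if $\tau=\tau'$ and $x=y$.

Each end $h$ inherits the score of its entry. We write $x_h$ for its degree, $\bar h$ for the other end of its contract, and $\mathcal E$ for the set of all ends. If $\mathcal E$ is empty, the empty network works, so assume it is not.

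*Step 1: Choosing among offers.* Each type orders its ends by decreasing score, breaking ties in a fixed way. Degrees do not increase along this order. A vector $z\in\mathbb R_{\ge0}^{\mathcal E}$ offers $z_h$ links at end $h$, and each such link occupies $1/x_h$ of a player. A type accepts offers in its order until it runs out of players. Thus, for an end $h$ of type $\tau$, the accepted and rejected amounts are

$$C_h(z)=\min\Big\{z_h,\;x_h\max\Big\{0,\;n_\tau-\sum_{g\text{ before }h}\frac{z_g}{x_g}\Big\}\Big\},\qquad R_h(z)=z_h-C_h(z).$$

By this formula, every $R_h$ is nondecreasing in $z$. Moreover, since larger degrees come first, $C(z)$ is the greedy solution of each type's fractional knapsack problem

$$\max\Big\{\sum_{h}a_h\;:\;0\le a_h\le z_h,\ \sum_h a_h/x_h\le n_\tau\Big\},$$

where $h$ ranges over the ends of that type. The greedy solution is optimal, so $\sum_hC_h(z)$ is nondecreasing in $z$ too.

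Let $z^+$ and $z^-$ be the coordinatewise maximum and minimum of $z$ and $z'$. The two monotonicity properties give, in turn,

$$\|R(z)-R(z')\|_1\le\sum_h\big(R_h(z^+)-R_h(z^-)\big)\le\sum_h(z^+_h-z^-_h)=\|z-z'\|_1.\tag{3}$$

*Step 2: Discounted deferred acceptance.* Put $B=n\Delta+2$, $Q=B|\mathcal E|$ and $\eta=1/(2Q)$. Define $\Phi_h(z)=B-R_{\bar h}(z)$. The map $\Phi$ sends $[0,B]^{\mathcal E}$ to itself, and by (3) it does not increase $\ell_1$ distances.

Iterate $z^{k+1}=(1-\eta)\Phi(z^k)$ from $z^0=0$. For $k=\lceil2Q\ln(2Q)\rceil$ we have $\|z^{k+1}-z^k\|_1\le(1-\eta)^kQ\le1/2$. Fix $z=z^k$, and let $\varepsilon=\Phi(z)-z$. Then

$$\|\varepsilon\|_1\le\eta Q+1/2=1.$$

Each iteration multiplies a common denominator by at most $2Q\cdot\Delta!$, so the computation takes polynomial time. From now on, $C$ and $R$ are evaluated at $z$.

*Step 3: A fractional seating.* Since $\varepsilon_h=B-R_{\bar h}-z_h$ and $C_h\le n\Delta$, we obtain

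$$C_{\bar h}-C_h=\varepsilon_h-\varepsilon_{\bar h},\qquad R_h+R_{\bar h}=B-C_h-\varepsilon_h>0.\tag{4}$$

Call an end **used** if $C_h>0$. Call a type $\tau$ **full** if its **load**, the sum of $C_h/x_h$ over its ends, equals $n_\tau$. If $R_h>0$, then the type of $h$ is full and accepts nothing after $h$. The second part of (4) therefore implies:

> (∗) Every contract has an end $h$ whose type is full and uses only ends with a score at least that of $h$.

Give each contract the amount $\min\{C_h,C_{\bar h}\}$ at both its ends. No load increases, and by the first part of (4) the loads decrease by at most $1$ in total. The words "used" and "full" keep their meaning from before this change.

Prescribing the new loads imposes $T$ linear equations on the amounts. Passing to a basic nonnegative solution, we keep these loads, do not enlarge the support, and leave at most $T$ contracts with positive amounts.

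*Step 4: Rounding.* The **signature** of contract $(\tau,x,\tau',y)$ is $((\ell_\tau,x),(\ell_{\tau'},y))$. At most $\sigma$ signatures now have a positive total amount. For each of them, scale its contracts down proportionally until their total is the nearest multiple of $\lambda xy$ not above it, say $m\lambda xy$. This reduces the total load by less than

$$\lambda xy\,(1/x+1/y)\le2\lambda\Delta.$$

Create $m$ copies of $H_\lambda(x,y)$ for this signature. Their left sides have $m\lambda y$ seats, which is exactly the load on the left ends of the signature. The same holds on the right.

The loads thus form a fractional assignment of types to sides of signatures. It fills every seat, uses at most $n_\tau$ players of type $\tau$, and leaves fewer than $1+2\lambda\Delta\sigma$ players of full types unseated. This is a transportation problem with integer data. Hence we can compute an integral assignment, within the same support, that fills every seat and seats at least as many players of full types.

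Remove the unseated players of full types, of whom there are at most $2\lambda\Delta\sigma$. Leave the other unseated players isolated.

A seated player sits on a side where her type has a used end. All her neighbours have the class on the other side of that signature, so her bundle is the entry of this end. This proves (a). Two matching entries define a contract. By (∗), one of the two players has a full type, so she is seated, and her score is at least that of her entry. This proves (b). ∎

We can now prove the theorem.

*Proof of Theorem 1.* Let a player's menu consist of the pairs $(k,p_k)$ at which her ladders end, with score $k$. Apply Lemma 1 with $\lambda=1$.

When a player deletes links, her other neighbours keep their classes. By (a), coherence therefore rules out profitable single deletions, and Nash coherence rules out all profitable deletions.

Suppose that adding a missing link $ij$ weakly benefits both ends, and put $x=\deg(i)+1$ and $y=\deg(j)+1$. The bundle of $i$ is empty or ends a ladder. Appending $(\ell_j,y)$ gives a ladder, so $(x,(\ell_j,y))$ is on her menu. Likewise, $(y,(\ell_i,x))$ is on the menu of $j$. These entries match, and both exceed the current scores, contradicting (b). ∎

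The removals come only from indivisibility, in the following sense.

**Corollary 1.** *For every game with coherent (Nash coherent) preferences there is an $r_0\geq 1$ with this property: if each player is replaced by $r$ copies, where $r_0$ divides $r$, then a pairwise stable network (a PANS) exists without removals.*

**3.3 Necessity of coherence:** One incoherent preference suffices to make instability grow with the population. To place a preference $U$ among players with new labels, we extend it by ignoring the neighbours with new labels and charging $1$ for each of them. This creates no new ladders.

**Theorem 2.** *Let $U$ be a preference that is not coherent (not Nash coherent). For every $r\ge1$, there is a game with the same $\Delta$, at most $2\Delta+1$ types and at most $6\Delta^3r$ players, such that:*

1. *$r$ players have the extended preference $U$, and all the others have separable, Nash coherent preferences;*
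2. *after removing any set of fewer than $r$ players, no pairwise stable network (no PANS) exists.*

Theorems 1 and 2 together give a characterisation. A preference $U$ is coherent if and only if, in the games that combine it with separable preferences, the number of removals needed for pairwise stability is bounded by a function of $T$ and $\Delta$. Hence the coherent preferences form the unique largest domain with this guarantee that contains the separable ones. The analogous statement holds for PANS and separable Nash coherent preferences. These are statements about domains: a particular game with incoherent players may still have a stable network.

The proof supplies partners who push the incoherent player up her ladder.

*Proof.* Let $p_1,\dots,p_K$ be a violating ladder, with $p_x=(a_x,y_x)$. Take new labels $0,\varphi_1,\dots,\varphi_K$. A set $A$ of $r$ players has label $0$ and preference $U$. For each $x\le K$, add two groups.

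- The group $P_x$ has $(\Delta+1)r$ players with label $a_x$. They value the class $(0,x)$ at $1$, the label $\varphi_x$ at $3$, and everything else at $-2\Delta$. Their cost is $2k$ for $k<y_x$, and $4(k-y_x)$ for $k\ge y_x$.
- The group $F_x$ has $\Delta(\Delta+1)r+r$ players with label $\varphi_x$. They value the classes $(a_x,y)$ with $y<y_x$ at $1$, and everything else at $-1$. Their marginal costs are $0,2,2,\dots$

The total is $r+K(\Delta^2+2\Delta+2)r\le6\Delta^3r$ players.

The marginal cost in $P_x$ is $2$ below degree $y_x$, is $-2(y_x-1)$ at degree $y_x$, and is $4$ above it. So a member of $P_x$ accepts the label $\varphi_x$ exactly at degrees up to $y_x$, accepts the class $(0,x)$ exactly at degree $y_x$, and accepts nothing else.

Her ladders therefore have length at most $y_x$. A shorter one ends in a class $p$ of value $3$, for which the utility of $j\cdot p$ is $j$. One of length $y_x$ ends in a class of value $v\in\{1,3\}$, and $y_xv\ge j(v-2)$ for all $j<y_x$. Thus her preference is Nash coherent. So is that of $F_x$, by convexity.

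Remove fewer than $r$ players, and suppose that the rest have a network with the required stability. Members of $F_x$ are linked only to $P_x$, so one of them is isolated. At most $\Delta r$ members of $P_x$ neighbour $A$, so some remaining member $j_x$ does not. Her neighbours lie in $F_x$, which forces $\deg(j_x)<y_x$. If $\deg(j_x)<y_x-1$, she would block with the isolated member of $F_x$. Hence $\deg(j_x)=y_x-1$.

Take a remaining $i\in A$, of degree $k$. She keeps no neighbour with a new label. A neighbour from $P_x$ keeps her only if $x=k$ and that neighbour has degree $y_k$. So $k\le K$, and her bundle is $k\cdot p_k$.

If $k=K$, she has a profitable deletion, by the choice of the ladder. If $k<K$, linking to $j_{k+1}$ benefits $i$ weakly, by the ladder inequality, and benefits $j_{k+1}$ strictly. Both cases contradict stability. ∎

**3.4 The number of removals:** Theorem 1 has the right dependence on each of its parameters.

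**Theorem 3.** *For all $T\ge3$, $L\ge3$ and $\Delta\ge2$, there is a game with at most $T$ types and $L$ labels, separable preferences and convex costs, where pairwise stability requires removing $\Omega(\Delta\min\{T,L^2\Delta^2\})$ players, and at least a ninth of all the players.*

In particular, without restrictions on the degrees and the labels, even removing a vanishing fraction of the players need not suffice. Recognising the games that need no removal is also hard.

**Proposition 2.** *For separable preferences given by their values and costs, with the labels part of the input, deciding whether a pairwise stable network exists is NP-complete. This holds even for $\Delta=3$, convex costs and positive spillovers.*

## 4. Four Classes of Hiders' Games

**4.1 Arbitrary visibility costs:** Making the cost in (1) convex already destroys exact existence, even without distinct labels or a degree bound.

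**Proposition 3.** *There is a game of $33$ players with utilities $\sum_{j\in N(i)}\deg(j)-c_i(\deg(i))$, where each $c_i$ is increasing and convex, that has no pairwise stable network.*

On the other hand, hiders have positive spillovers. This lets us strengthen the stability in Theorem 1 and drop convexity. For example, the cost may be an S-shaped probability of detection.

**Theorem 4.** *Suppose all the preferences are separable with positive spillovers, and the costs are arbitrary. After removing at most $2\Delta\sigma$ players, the others have a bilaterally stable network, which can be found in polynomial time.*

Such preferences need not be Nash coherent. This is consistent with Theorem 2, whose additional players need not have positive spillovers. The proof uses the fact that more valuable contacts raise the demand for links, so ranking by value agrees with ranking by degree.

*Proof.* Let $D_i(v)$ be the largest maximiser of $kv-c_i(k)$ over $0\le k\le\Delta$. This function is nondecreasing: if $k$ is weakly better than some $k'<k$ at $v$, then it is strictly better at any $v'>v$.

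Let the menu of $i$ consist of the pairs $(D_i(f_i(p)),p)$ with $D_i(f_i(p))\ge1$, scored by $f_i(p)$. Larger degrees have strictly larger scores, so Lemma 1 applies. The argument below works for every $\lambda$, and $\lambda=1$ gives the stated bound.

Let $v_i$ be the score of $i$. If she is not isolated, all her neighbours have value $v_i$, and her degree is $D_i(v_i)$. Hence she cannot gain from deletions, whether her own or made jointly with another player, since deletions never raise the value of a neighbour.

Now let two non-adjacent players $i,j$ link, possibly deleting other links, and end up with degrees $k_i,k_j$. Suppose that either both strictly gain, or both weakly gain and nothing is deleted. Put $v_i'=f_i(\ell_j,k_j)$. We claim that

$$v_i'>v_i\qquad\text{and}\qquad k_i\le D_i(v_i').\tag{5}$$

Let $d$ be the original degree of $i$. If $d=0$, then $v_i=-\infty$, $k_i=1$ and $v_i'\ge c_i(1)$, which gives (5).

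If $d\ge1$, the degrees of her old neighbours do not rise, so her new utility is at most

$$\big[k_iv_i-c_i(k_i)\big]+(v_i'-v_i).$$

The bracket is at most her old utility, and strictly less when $k_i=d+1$, because $d$ is the largest maximiser. In both cases, $v_i'>v_i$, and so $D_i(v_i')\ge d$. This proves (5) if $k_i\le d$. If $k_i=d+1$, her gain also implies $v_i'\ge c_i'(d+1)$. Then $d$ is not the largest maximiser at $v_i'$, so $D_i(v_i')\ge d+1$. This proves (5), and the same holds for $j$.

Consider the monotone map

$$(x,y)\mapsto\big(D_i(f_i(\ell_j,y)),\,D_j(f_j(\ell_i,x))\big).$$

By (5), its iterates from $(k_i,k_j)$ increase to a fixed point $(x,y)$. Then $(x,(\ell_j,y))$ and $(y,(\ell_i,x))$ are matching entries of $i$ and $j$. Their scores are at least $v_i'>v_i$ and $v_j'>v_j$, contradicting (b). ∎

Pairs are the limit, even without any externalities.

**Proposition 4.** *For every $r$, there is a separable game with $3r$ players, $T=3$, $\Delta=2$ and values independent of degrees, with the following property. After removing fewer than $r-27$ players, every network admits a deviation of at most three players that strictly benefits them all.*

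**4.2 Distinct second neighbours:** Define the **reach** of $i$ as $\rho_i=\big|\bigcup_{j\in N(i)}N(j)\big|$. This is the alternative gain proposed in [1]. It is not a function of the bundle, but suitable cells let us treat it as one.

**Corollary 2.** *Let the utility of each player $i$ be $\beta_i\rho_i$, with $\beta_i\ge0$, plus a separable utility with positive spillovers. Count $\beta_i$ as part of her type. After removing at most $4\Delta^2\sigma$ players, the others have a bilaterally stable network, which can be found in polynomial time.*

*Proof.* Every network satisfies

$$\rho_i\le\mathbf 1[\deg(i)>0]+\sum_{j\in N(i)}(\deg(j)-1),$$

with equality if it has no 4-cycle. Replacing $\rho_i$ by the right-hand side gives a separable game with positive spillovers. Apply the proof of Theorem 4 to that game with a prime $\lambda\in[\Delta,2\Delta]$, which exists by Bertrand's postulate.

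The cells have no 4-cycle. Indeed, two distinct common neighbours $(s,t),(s',t')$ of $(a,b)$ and $(a',b')$ must have $s\ne s'$ and $(a-a')(s-s')\equiv0\pmod\lambda$. This forces $(a,b)=(a',b')$.

The true utilities thus equal the modified ones in our network, and are at most the modified ones after any deviation. So every profitable deviation would be profitable in the modified game too. ∎

The same proof applies when a player counts the nodes at distance exactly two, as in the connections model [2] truncated at that distance.

**4.3 A passive host network:** As in [1], add non-players who are joined by a fixed graph $G_0$. Non-player $j$ accepts up to $\kappa_j\in\{1,\dots,\Delta\}$ links from players, and never initiates or deletes one. Her label records that she is a non-player, her capacity $\kappa_j$ and her degree in $G_0$. Her class and the bound $\Delta$ count only her links to players, and non-players with the same label form one type.

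A unilateral deviation may now also add any number of links to non-players with free capacity. Players cannot introduce non-players to each other.

**Corollary 3.** *In this game, let the players have separable preferences with positive spillovers. After barring at most $2\Delta\sigma$ nodes from new links, while keeping $G_0$ intact, a PANS exists.*

**4.4 Diminishing gains:** Applying an increasing concave function to each neighbour's degree leaves us within Theorem 4. Applying it to the total gain can have the opposite effect.

**Proposition 5.** *Let $\Delta\ge2$, and let every player obtain $\sqrt{\sum_{j\in N(i)}\deg(j)}-\frac23\deg(i)$. No network on four or more players is pairwise stable.*

The cycle of deviations resembles the trading example of Jackson and Watts [5].

*Proof.* Suppose a stable network has maximum degree $k\ge2$. Take a player of degree $k$, and let $a\le k$ be the smallest degree among her neighbours. Her neighbours' degrees sum to at least $ka$. By concavity, dropping a neighbour of degree $a$ reduces her gain by at most

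$$\sqrt{ka}-\sqrt{(k-1)a}\le k-\sqrt{k(k-1)}\le2-\sqrt2<\tfrac23,$$

so she would drop it.

The network is thus a matching. Two isolated players would block, so it has at least two links. Joining these links changes the utility of both ends by $\sqrt3-1-\frac23>0$, a contradiction. ∎

## 5. Related Work

**5.1 Existence of stable networks:** Pairwise stability is due to Jackson and Wolinsky [2]. Existence follows from potential-like functions [4, 6], or from convexity in one's own links together with strategic complements [7]. Our separable games are a heterogeneous version of the local spillover games of Goyal and Joshi [8]. Sadler and Golub [9] derive the structure of stable networks from order conditions on the linking incentives. Theorem 1 needs no common order on partners and no sign condition on spillovers, but it does need removals.

Bich and Morhaim [10] prove existence when links have continuous weights and utilities are continuous and quasiconcave. Castera, Fixary and Laraki [11] add budgets and hyperedges, and their discrete existence result concerns bipartite matching with payoffs separable across links. Herings, Predtetchinski and Seel [13] study independent random utilities. De Paula, Richards-Shubik and Tamer [14] use bounded degrees and finitely many characteristics to identify preferences from a network assumed to be stable. We know of no earlier characterisation like that of Theorems 1 and 2.

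**5.2 Matching:** Restoring stability by changing the population slightly is an established idea, used for partitioning games [15], roommates [16] and matching with couples [17]. Large-market existence theorems allow general preferences over one's own contracts [18], or externalities through the aggregate matching [19]. Our externality acts through the other links of a particular partner, so it does not fade as the population grows.

The operator in Lemma 1 adapts the fixed-point view of deferred acceptance [20, 21]. The monotonicity of the accepted total is the size monotonicity of Alkan and Gale [22], and inequality (3) follows an argument of Crandall and Tartar [23]. The new step is to obtain size monotonicity from an artificial ranking by degree, while the true preferences enter through the menus. Theorem 2 is a maximal domain result in the spirit of Gul and Stacchetti [24].

**5.3 Hiding:** Waniek et al. [25] study how to evade network analysis by rewiring, and Polevoy and Michalak [1] make the hiders' interaction a game. De la Haye et al. [26] study maximising the 2-neighbourhood when links are bought unilaterally, whereas Corollary 2 requires mutual consent.

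## 6. Summary & Policy Recommendations

With bounded degrees and boundedly many labels, coherent players can be stabilised by removing a bounded number of them. Any other preference over bundles can make this number grow linearly with the population.

**6.1 Advising the players:** An organiser who knows the preferences can check coherence one player at a time. If it holds, she can compute a stable arrangement of small two-sided cells. She should allocate seats by the number of contacts they provide. For hiders with positive spillovers, she should break ties by the value of those contacts, which also prevents bilateral deviations.

**6.2 Advising the external observer:** The test for infiltration in [1] looks for a clique. The links that our players form contain no triangle, and in Corollary 2 no 4-cycle either. Once degrees are bounded, the absence of a clique therefore does not rule out a stable covert organisation.

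## 7. Discussion & Future Work

The restriction to the labels and degrees of neighbours matters. In Example 1, let a chief value a courier at $1$ only if the courier's other neighbour is an informant, and at $-1$ otherwise. No chief can then be linked in a stable network. As long as all three labels remain, either a chief blocks with a courier who has an informant, or an isolated courier blocks with an isolated informant. A third of the players must be removed.

We construct one stable network, and make no claim about the shape of the others or about efficiency. It remains open whether decentralised dynamics approach such networks. It is also open whether the results extend to introductions between non-players, or to visibility measured by the rank of one's degree.

## Appendix A. Omitted Proofs

We begin with replicated games.

*Proof of Corollary 1.* Use the menus from Theorem 1. In the proof of Lemma 1, take an exact fixed point of the continuous map $\Phi$, which exists by Brouwer's theorem. Then $C_h=C_{\bar h}$ for every contract, and (∗) holds.

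Consider the nonnegative amounts on the used contracts that give each full type the load $n_\tau$, and each other type a load of at most $n_\tau$. They form a non-empty rational polytope, so it has a rational point $w$. Choose $r_0$ so that $r_0w_c$ is a multiple of $xy$ for every contract $c=(\tau,x,\tau',y)$.

In the replicated game, build $rw_c/(xy)$ copies of $H_1(x,y)$ for each contract $c$. All the players of full types are seated, so (a) and (b) hold without removals. The proof of Theorem 1 now applies. ∎

Next, we prove the lower bound.

*Proof of Theorem 3.* Let $Y$ be the set of even integers in $[\Delta/2,\Delta]$, and let $s=\min Y-1$. Then $|Y|\ge\Delta/8$ and $s\ge\Delta/4$. Reserve one label for **fillers**. The other labels and the degrees in $Y$ form $\kappa=(L-1)|Y|\ge2$ classes. Choose

$$g=\min\Big\{\Big\lfloor\frac{T-1}2\Big\rfloor,\binom\kappa2\Big\}=\Omega(\min\{T,L^2\Delta^2\})$$

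unordered pairs of distinct such classes.

For each chosen pair $\{p,q\}$, create $s$ players of type $(p,q)$ and $s$ players of type $(q,p)$. If $p=(a,x)$, a player of type $(p,q)$ has label $a$. She values fillers at $1$, class $q$ at $3$, and everything else at $-1$. Her marginal cost is $0$ below degree $x$, is $2$ at degree $x$, and is $4$ above it.

Add $3gs+\Delta$ fillers with zero costs, who value non-fillers at $1$ and fillers at $-1$. In total there are $5gs+\Delta\le9gs$ players.

Suppose a pairwise stable network exists after fewer than $gs$ removals. Fillers are linked only to non-fillers, so at most $2gs$ of them have degree $\Delta$. Thus more than $\Delta$ fillers have spare capacity. A player of type $(p,q)$, with $p=(a,x)$, therefore has degree at least $x-1$, or else she would block with one of them. Her costs make her degree at most $x$.

Suppose that her degree is $x$. Then all her neighbours have class $q$. Such a neighbour has even degree, so her type is $(q,q')$ for some $q'$, and she too is at the larger of her two possible degrees. All her neighbours then have class $q'$, so $q'=p$. This requires $x$ players of type $(q,p)$, but there are only $s<x$.

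Every non-filler is thus at the smaller, odd degree, and so no two non-fillers are linked. Some chosen pair $\{p,q\}$ has lost fewer than $s$ players, so both its types remain. A link between them gives each end $3-2>0$, a contradiction. Hence at least $gs$ removals are needed. ∎

We now turn to the hardness result.

*Proof of Proposition 2.* Pairwise stability can be checked in polynomial time. We reduce from the NP-complete problem Exact Cover by 3-Sets [27], which asks whether a given family of triples contains a partition of the ground set.

Every player gets her own label. For each element, create an informant, a courier and a chief, who value one another as in Example 1 and have the marginal costs $0,2,4$. For each triple, create a player with zero costs who values the chiefs of its three elements at $1$. These chiefs value her at $1$ when her degree is $3$. All the other values are $-1$.

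In a stable network, a courier cannot keep both her possible neighbours, so her chief is not linked to her. She is then linked to her informant, since otherwise the two would block. An isolated chief would now block with her courier. As chiefs have degree at most $1$, each is linked to exactly one triple player, whose degree is $3$. These triples form an exact cover.

Conversely, given an exact cover, link its triple players to their chiefs, and each courier to her informant. No deletion is profitable. Every missing link either has an end who values it at $-1$, or involves a chief, whose second link costs more than its value. ∎

Next, we treat convex visibility costs.

*Proof of Proposition 3.* Let $c_i'(k)=t_i(k)-\frac12$, with the following thresholds.

| Group | Size | $t(1),t(2),\dots$ |
|---|---|---|
| $V$ | 2 | $1,1,4,33,33,\dots$ |
| $W$ | 2 | $1,1,1,3,3,\dots$ |
| $X$ | 4 | $1,1,1,4,4,\dots$ |
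| $Z$ | 25 | $2,33,33,\dots$ |

In a network containing $ij$, this link strictly benefits $i$ if $\deg(j)\ge t_i(\deg(i))$, and strictly harms her otherwise. Suppose a stable network exists, and call $V\cup W\cup X$ the core.

Members of $Z$ have degree at most $1$, and are linked only to core players of degree at most $3$. There are at most $24$ such links, so some $z\in Z$ is isolated. At most one core player is isolated, since two would block.

To avoid blocking with $z$, a non-isolated member of $V$ has degree at least $2$, and a non-isolated member of $W\cup X$ has degree at least $3$. Any two of the latter are linked, or else they would block. There are at least five of them, so each has degree at least $4$.

Take non-isolated $v\in V$ and $w\in W$. We have $\deg(v)\le3$. Degree $3$ would require three neighbours of degree at least $4$ who accept degree $3$, and only the two members of $W$ qualify. Hence $\deg(v)=2$, and $w$ is not linked to $v$. Adding $vw$ gives $v$ degree $3$ and $w$ degree at least $5$, so this link blocks. ∎

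We continue with coalitions of three.

*Proof of Proposition 4.* Take $r$ players for each label $a\in\mathbb Z_3$, all with zero costs. A player with label $a$ values the labels $a+1$, $a$ and $a-1$ at $5$, $2$ and $1$, respectively. Suppose a network admits no deviation of the stated kind.

Call a player with label $a$ **discontent** if her degree is below $2$ or she has a neighbour with label $a-1$. Two non-adjacent discontent players with the same label would both gain by linking, each dropping such a neighbour if necessary. So the discontent players of each label form a clique, and there are at most $9$ in total.

At most $27$ players are therefore discontent or adjacent to a discontent player. Every link between different labels has a discontent end, so all the other players have two neighbours of their own label and utility $4$. After fewer than $r-27$ removals, each label has such a player. These three can drop their links and form a triangle, where each obtains $6$. ∎

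Finally, we add the passive host.

*Proof of Corollary 3.* Treat non-player $j$ as a player who values players at $1$ and non-players at $-1$. Her marginal cost is $0$ up to $\kappa_j$, and $2$ beyond it. Take the network from the proof of Theorem 4. Since $D_j(1)=\kappa_j$ and $D_j(-1)=0$, it adds no link between non-players, and each non-player has either $\kappa_j$ new links or none. It remains to check the unilateral deviations of a player $i$.

Let $u_i\ge0$ be her utility, and let $\psi_i(v)=\max_{0\le k\le\Delta}(kv-c_i(k))$, which is nondecreasing. If she is not isolated, then $u_i=\psi_i(v_i)$.

Take an available non-player $j$ with no new links, and put $v'=f_i(\ell_j,\kappa_j)$. If $D_i(v')=0$, then $\psi_i(v')=0$. Otherwise, $i$ and $j$ have matching entries, and (b) gives $v'\le v_i$, because the score of $j$ is $-\infty$. In both cases, $\psi_i(v')\le u_i$.

A deviation that isolates $i$ gives her $0$. After any other deviation, her best neighbour has a value of at most $v_i$ or at most some such $v'$. Her utility is at most $\psi_i$ of that value, and hence at most $u_i$. ∎

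## Appendix B. Non-Applicable Proofs

A potential function, or a monotone fixed-point argument on the set of networks, would give a stable network without removals. Example 1 excludes this, even for three types with convex costs and positive spillovers. Nor can an existence theorem for weighted links be rounded in general: the game in Proposition 5 has no stable network on any four or more players.

One could instead seek a fractional stable matching of players to cells, with cells ranked by utility. This does not exclude blocking links in general, because a player may gladly add one contact of a lower value without wishing to exchange all her contacts for that class. Her degree rises in either case, which is why Theorem 1 ranks by degree.
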